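\documentclass[onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\pf}{\noindent{\it Proof.}\ }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}
\title{Global Optimality of Periodic Controls and Minimal Energy of
Squeezing for Quantum Systems on $SU(1,1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a controllable single-input system on $SU(1,1)$, the maximum
principle gives constants and elliptic functions as candidates for the
control of least energy. This paper proves global optimality results
for prescribed final time. For every such system, we find all periodic
controls that are optimal for all durations. We also compute the
minimal energy up to a bounded error, for long durations and squeezing
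rates in a compact interval below the maximal rate. If the drift is
elliptic, the controls that are optimal for all durations change from
oscillating to constant at a single critical rate. For elliptic drift,
rates bounded by a number below the critical one, and all targets of
sufficiently large norm, the problem is solved exactly: the minimal
energy is given by a finite dimensional min--max formula, and there are
at most two optimal controls, each generated by an explicit feedback.
\end{abstract}
\maketitle

\section{Introduction}\label{sec1}

Parametric amplifiers and oscillators with modulated frequency are
basic examples of quantum systems with dynamical group $SU(1,1)$. When
one real field $u$ is available, their evolution matrix obeys
\begin{equation}\label{sys}
\dot X(t)=[A+u(t)B]X(t),\qquad X(0)=I_2,\qquad A,B\in su(1,1).
\end{equation}
For a duration $T$ and a target $X_f\in SU(1,1)$, we study the minimal
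energy
\begin{equation}\label{cost}
V(T,X_f)=\inf\{J(u):u\in L^2(0,T),\ X(T)=X_f\},\qquad
J(u)=\frac12\int_0^Tu(t)^2dt .
\end{equation}
Throughout the paper, \emph{optimal} means that this infimum is
attained by the control. The system is assumed to be controllable. Its
invariants are
\[
\alpha=2\Tr(AB),\qquad \beta=2\Tr(A^2),\qquad \gamma=2\Tr(B^2),
\]
and the drift $A$ is called elliptic if $\beta<0$.

Wu, Li, Zhang and Tarn~\cite{WLZT} (see also~\cite{Dong}) applied the
maximum principle to this problem, with the cost $2J$. They showed that
the only possible abnormal extremal is $u=-\alpha/\gamma$, and that
normal extremals satisfy
\begin{equation}\label{quartic}
\dot u^2=\frac\gamma4u^4+\alpha u^3+(\beta-\gamma c_1)u^2-2\alpha c_1u
+\gamma c_1^2-2\beta c_1-2c_2
\end{equation}
for constants $c_1,c_2$. They integrated (\ref{quartic}) by means of
the Weierstrass function. This followed work on $SU(2)$~\cite{DD} and
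on hyperbolic elastic curves~\cite{LS,Jur}, which correspond to
$\alpha=0$, $\gamma<0$. These conditions are necessary only. They do
not tell which extremal is optimal, or what $V$ is.

Global optimality on this group is understood for the symmetric
Riemannian and sub-Riemannian problems~\cite{BR,PS,DC,LB}, which have
no drift and at least two inputs. For the related Euclidean elastica,
Sachkov bounded the time of optimality from above~\cite{Sa}, and Miura
and Wheeler proved minimality of arcs with monotone
curvature~\cite{MW}. We know of no published solution of the global
problem for (\ref{sys}).

The squeezing of a matrix $X$ is $r(X)=2\log\|X\|$, where $\|\cdot\|$
is the operator norm, and $r(X_f)/T$ is the squeezing rate of the task.
We construct from $A$ and $B$ a maximal rate $L_\infty\le\infty$, a
critical rate $L_c$, and a convex function $\Phi$ on $[0,L_\infty)$.
The critical rate is positive exactly when the drift is elliptic. We
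then prove the following.
\begin{enumerate}
\item For each $L_1<L_\infty$, we have
$V(T,X_f)=T\Phi(r(X_f)/T)+O(1)$, uniformly for large $T$ and all
targets with $r(X_f)\le L_1T$ (Theorem~\ref{law}).
\item The periodic controls that are optimal for every duration form,
up to time shifts and a possible sign symmetry, an explicit family with
one parameter, the rate $L$. They are nonconstant solutions of
(\ref{quartic}) for $0<L<L_c$, and constants otherwise
(Theorem~\ref{periodic}).
\item If the drift is elliptic and $L_1<L_c$, then for every target
outside a compact set and every $T\ge r(X_f)/L_1$ we obtain the exact
value $V(T,X_f)$ and all optimal controls. There are at most two of
them (Theorem~\ref{synthesis}).
\end{enumerate}

The proofs use the classical verification method of Weierstrass and
Carath\'eodory. It is applied to geodesics of infinite length on
$SE(2)$ in~\cite{WKB}. Our verification functions come from the action
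of $X(t)$ on one real vector. Such projective reductions are standard
in the study of growth rates, both in control~\cite{CG} and for random
linear systems~\cite{FLRT,Mo}. The function $\Lambda$ below is a one
dimensional effective Hamiltonian in the sense of~\cite{LPV}. The main
additional steps are an exact monotonicity formula that locates $L_c$,
and a maximization over the initial direction of the vector that
recovers the full matrix constraint $X(T)=X_f$.

Section~\ref{sec2} constructs the verification functions, and
Section~\ref{sec3} determines the critical rate. The first two results
are proved in Section~\ref{sec4}, and the third in Section~\ref{sec5}.
Section~\ref{sec6} treats two examples, and Section~\ref{sec7}
concludes.

\section{Preliminaries on the Induced System on the Circle}\label{sec2}

Put
\[
P(s)=\beta+2\alpha s+\gamma s^2,\qquad \Delta=\alpha^2-\beta\gamma .
\]
The eigenvalues of $A+sB$ are $\pm\frac12\sqrt{P(s)}$. By~\cite{Con},
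system (\ref{sys}) is controllable if and only if $A,B$ are linearly
independent and $P$ takes a negative value. In that case $\Delta>0$,
because the trace form has signature $(+,+,-)$, and $A,B,[A,B]$ is a
basis of the Lie algebra~\cite[Lemma III.2]{WLZT}. Changing the signs of
$B$ and $u$ if necessary, we assume $\alpha\ge0$. The infimum
(\ref{cost}) is attained whenever it is finite, since weak convergence
of controls in $L^2$ implies uniform convergence of trajectories.

A unitary conjugation identifies $SU(1,1)$ with $SL(2,\mathbb R)$ and
preserves $r$. From now on all matrices are real. Let
$e(\theta)=(\cos\theta,\sin\theta)^{\rm T}$ and define the
$\pi$-periodic functions
\[
a=\det(e,Ae),\qquad b=\det(e,Be),\qquad w=ab'-a'b .
\]
Since $\Tr A=0$, we have $a'=-2e^{\rm T}Ae$, and likewise for $b$.
Writing $X(t)e(\theta(0))=\exp(-\ell(t)/2)\,e(\theta(t))$ therefore
gives
\begin{equation}\label{circle}
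\dot\theta=a(\theta)+ub(\theta),\qquad
\dot\ell=a'(\theta)+ub'(\theta),\qquad \ell(0)=0 .
\end{equation}
In particular $\ell(t)=\log[\partial\theta(t)/\partial\theta(0)]$. As
$\theta(0)$ varies, $\ell(t)$ fills the interval $[-r(X(t)),r(X(t))]$.

The function $b$ has zeros exactly when $\gamma\ge0$. If $P(s)<0$, then
$a+sb$ never vanishes, so $a$ has the same nonzero sign at all zeros of
$b$. After conjugation by ${\rm diag}(1,-1)$ if necessary, we may assume
\begin{equation}\label{orient}
a>0\ \text{at the zeros of } b\quad(\gamma\ge0),\qquad\qquad
\int_0^\pi\frac a{b^2}\,d\theta\ge0\quad(\gamma<0).
\end{equation}
For elliptic drift this implies $a>0$ everywhere.

We first consider constant controls. Let $L_0=\sqrt{\max(\beta,0)}$ and
$L_\infty=\sqrt{\sup P}$. Thus $L_\infty=\infty$ if $\gamma\ge0$, and
$L_\infty=\sqrt{\Delta/|\gamma|}$ if $\gamma<0$. For $0\le L<L_\infty$
and $\mu\in\mathbb R$, set
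\[
s(L)=\frac{L^2-\beta}{\alpha+\sqrt{\Delta+\gamma L^2}},\qquad
\Phi_*(L)=\frac12\max(s(L),0)^2,\qquad
H_*(\mu)=\max_{P(s)\ge0}\Big(|\mu|\sqrt{P(s)}-\frac{s^2}2\Big).
\]
The function $H_*$ is convex, and $H_*(\mu)/|\mu|\to L_\infty$ as
$|\mu|\to\infty$. The number $s(L)$ is the root of $P(s)=L^2$ of least
modulus, with a tie only when $\alpha=0$. Its derivative
$s'(L)=L/\sqrt{\Delta+\gamma L^2}$ is increasing.

Suppose that we are not in the case $\alpha=0>\gamma$. Then $ss'$ is
negative on $(0,L_0)$ and increases from $0$ to $\infty$ on
$(L_0,L_\infty)$. Let $\kappa:(0,\infty)\to(L_0,L_\infty)$ be its
inverse. For $\mu>0$, the maximum defining $H_*(\mu)$ is attained
exactly at $s_\mu=s(\kappa(\mu))$, and also at $-s_\mu$ if $\alpha=0$.
In the case $\alpha=0>\gamma$ the maximizer is $s_\mu=0$, and we put
$\kappa=L_0=L_\infty$. In all cases,
\begin{equation}\label{static}
H_*'(\mu)=\kappa(\mu),\quad \kappa s_\mu=\mu(\alpha+\gamma s_\mu)
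\quad(\mu>0),\qquad
\Phi_*(L)=\max_{\mu\ge0}\,[\mu L-H_*(\mu)],
\end{equation}
and the last maximum is attained at $\mu=\Phi_*'(L)$.

Let $\Omega=\{(H,\mu):H>H_*(\mu)\}$. For $(H,\mu)\in\overline\Omega$,
define
\begin{equation}\label{defs}
D=a^2+2\mu bw+2Hb^2,\qquad q=\frac{\sqrt D-a-\mu bb'}{b^2},\qquad
U=qb+\mu b',\qquad c(H,\mu)=\int_0^\pi q\,d\theta .
\end{equation}
We write $q_{H,\mu}$ when the parameters need to be displayed.

\begin{lemma}\label{props}
If $(H,\mu)\in\Omega$, then $D>0$. If $(H,\mu)\in\partial\Omega$, then
$D\ge0$, and $D$ has a finite nonempty set of zeros modulo $\pi$. If
moreover $\mu>0$, the values of $U$ at these zeros are the maximizers
defining $H_*(\mu)$, and $a'+Ub'=\kappa(\mu)$ there.

The function $q$ is continuous on $\mathbb R\times\overline\Omega$ and
satisfies
\begin{equation}\label{HJ}
qa+\mu a'+\tfrac12U^2=H,\qquad a+Ub=\sqrt D .
\end{equation}
Where $D>0$ it is smooth, and its derivatives in $(H,\mu)$ are
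\begin{equation}\label{deriv}
\partial_Hq=\frac1{\sqrt D},\qquad
\partial_\mu q=-\frac{a'+Ub'}{\sqrt D},\qquad
d^2q=-\frac{(b\,dH+w\,d\mu)^2}{D^{3/2}} .
\end{equation}
The function $c$ has negative definite Hessian on $\Omega$ and
increases to $+\infty$ with $H$.
\end{lemma}

\pf If $b(\theta)\ne0$, put $s=-a/b$ and $y=a'+sb'$. Then $e(\theta)$
is an eigenvector of $A+sB$ with eigenvalue $-y/2$. Hence
\begin{equation}\label{conic}
y^2=P(s),\qquad w=-by,\qquad D=2b^2\big(H-\mu y+\tfrac12s^2\big).
\end{equation}
Every real pair $(s,y)$ with $y^2=P(s)$ comes from exactly one $\theta$
modulo $\pi$. At a zero of $b$ we have $D=a^2>0$, and at a zero of $D$
we have $U=s$. This proves the assertions about $D$ and its zeros.

Near a zero of $b$, the equivalent expression
\[
q=\frac{2H-2\mu a'-\mu^2b'^2}{\sqrt D+a+\mu bb'}
\]
has positive denominator by (\ref{orient}). This gives the regularity
of $q$. Substitution gives (\ref{HJ}), and differentiation gives
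(\ref{deriv}). The functions $b,w$ are linearly independent because $y$
takes both signs, so the Hessian of $c$ is negative definite. Finally,
$q$ increases to $+\infty$ with $H$ wherever $b\ne0$. \epf

Since $D$ is smooth, periodic and nonnegative, $\sqrt D$ is Lipschitz
in $\theta$. The \emph{feedback control} with data $(\theta_0,H,\mu)$ is
\begin{equation}\label{feedback}
u(t)=U(\theta(t)),\qquad \dot\theta=\sqrt{D(\theta)},\qquad
\theta(0)=\theta_0 .
\end{equation}
By (\ref{HJ}), this $\theta(t)$ solves (\ref{circle}). For
$(H,\mu)\in\Omega$, the control has period $\partial_Hc$.

\begin{lemma}\label{calib}
Let $(H,\mu)\in\overline\Omega$. Every control and every solution of
(\ref{circle}) satisfy
\begin{equation}\label{square}
J(u)=\int_{\theta(0)}^{\theta(T)}q\,d\theta+\mu\ell(T)-HT
+\frac12\int_0^T[u-U(\theta)]^2dt .
\end{equation}
If $\theta(T)\le\theta(0)$, then
\begin{equation}\label{back}
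J(u)\ge\mu\ell(T)-HT-C,
\end{equation}
where $C$ is uniform for $(H,\mu)$ in a compact set. If
$\theta(0)-\theta(T)$ is a positive multiple of $\pi$, then
$J(u)>\mu\ell(T)-HT$.
\end{lemma}

\pf By (\ref{circle}) and (\ref{HJ}),
$q\dot\theta+\mu\dot\ell-H=uU-U^2/2$. Integration gives (\ref{square}).

Let $\gamma\ge0$ and $b(\theta_*)=0$. The difference
$\zeta=\theta-\theta_*$ satisfies $\dot\zeta=a(\theta_*)+p(t)\zeta$
with $p$ integrable. By (\ref{orient}), once $\zeta$ is nonnegative it
stays so. Hence $\theta(T)>\theta(0)-\pi$. Now (\ref{back}) follows
from (\ref{square}), and the last assertion is vacuous.

Let $\gamma<0$. Replacing $\sqrt D$ by $-\sqrt D$ in (\ref{defs}) gives
another continuous solution $q^-$ of the first equation in (\ref{HJ}).
So (\ref{square}) holds with $q^-$ and $q^-b+\mu b'$ in place of $q$
and $U$. By (\ref{orient}),
$\int_0^\pi q^-d\theta=-\int_0^\pi(\sqrt D+a)b^{-2}d\theta<0$. Both
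remaining assertions follow. \epf

The next lemma places the feedback controls among the candidates
of~\cite{WLZT}.

\begin{lemma}\label{weier}
For $(H,\mu)\in\Omega$, the control (\ref{feedback}) solves
(\ref{quartic}) with $c_1=H$ and $c_2=-\beta H-\Delta\mu^2/2$.
\end{lemma}

\pf Differentiating (\ref{HJ}) in $\theta$ gives
$\dot q=-qa'-\mu a''-u(qb'+\mu b'')$, and hence $\dot u=qw+\mu w'$. Let
$Q(y,z)=\gamma y^2-2\alpha yz+\beta z^2$. By (\ref{conic}),
$Q(a,b)=w^2$. Differentiation shows that the $Q$-product of $(a,b)$ and
$(a',b')$ is $ww'$. Their Gram determinant is $-\Delta w^2$, so
$Q(a',b')=w'^2-\Delta$. Therefore
\[
\dot u^2=Q(qa+\mu a',\,qb+\mu b')+\Delta\mu^2
=Q(H-u^2/2,\,u)+\Delta\mu^2,
\]
which is (\ref{quartic}). \epf

For elliptic drift, $(0,0)\in\Omega$, and direct calculation from
(\ref{defs}) gives
\begin{equation}\label{muzero}
q_{H,0}=\frac{2H}{a+\sqrt D},\qquad
\partial_\mu q\big|_{\mu=0}=-\frac d{d\theta}\log(a+\sqrt D),\qquad
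\partial_\mu c(H,0)=0 .
\end{equation}

\section{The Critical Squeezing Rate}\label{sec3}

In (\ref{square}), each half turn of the vector contributes $c(H,\mu)$.
The sign of $c$ on $\partial\Omega$ therefore decides whether a constant
control can be improved by adding turns. Let $E(\mu)=c(H_*(\mu),\mu)$.
This function is continuous on $[0,\infty)$.

\begin{lemma}\label{mono}
For $\mu>0$,
\begin{equation}\label{Eprime}
E'(\mu)=2\log\frac{k+\kappa}{k-\kappa}>0,\qquad
\kappa=\kappa(\mu),\quad k=\sqrt{\kappa^2+\mu\Delta/\kappa}.
\end{equation}
\end{lemma}

\pf Write $s=s_\mu$ and $H=H_*(\mu)=\mu\kappa-s^2/2$. Where $D>0$,
equations (\ref{static}) and (\ref{deriv}) give
\[
G(\theta):=\frac d{d\mu}\,q_{H_*(\mu),\mu}(\theta)
=\frac{\kappa-a'-Ub'}{\sqrt D}.
\]
Thus $G\,d\theta=(\kappa-\dot\ell)\,dt$ along (\ref{feedback}).

Choose a basis $v_1,v_2$ of determinant one in which
\[
A+sB=\begin{pmatrix}-\kappa/2&0\\0&\kappa/2\end{pmatrix},\qquad
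B=\begin{pmatrix}-b_1/2&-b_2\\b_0&b_1/2\end{pmatrix}.
\]
Then $\alpha+\gamma s=\kappa b_1$ and $\Delta=4\kappa^2b_0b_2$. By
(\ref{static}), $s=\mu b_1$. Write $e(\theta)=\xi v_1+\eta v_2$, and use
the coordinate $x=\eta/\xi$ on the half circle $\eta\ge0$. We have
$dx/d\theta=\xi^{-2}$. With $\tilde a=a/\xi^2$, $\tilde b=b/\xi^2$ and
$\tilde\ell=\ell-\log\xi^2$, system (\ref{circle}) becomes
\[
\dot x=\tilde a+u\tilde b,\qquad
\frac{d\tilde\ell}{dt}=\tilde a_x+u\tilde b_x,\qquad
\tilde a+s\tilde b=\kappa x,\qquad \tilde b=b_0+b_1x+b_2x^2 .
\]
Also $w/\xi^2=\tilde a\tilde b_x-\tilde a_x\tilde b=\kappa(b_2x^2-b_0)$.
Substitution in (\ref{defs}) yields
\[
D/\xi^4=x^2R^2,\qquad
R(x)=\sqrt{\kappa^2+4\mu\kappa b_2\tilde b(x)},\qquad R(0)=k .
\]
By (\ref{orient}), all real zeros of $\tilde b$ are positive. Since
$b_0b_2>0$, it follows that $R>\kappa$ for $x\le0$.

Along (\ref{feedback}) we have $\dot x=|x|R$, so
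$(u-s)\tilde b=|x|(R\mp\kappa)$ for $\pm x>0$. Hence
\[
d\tilde\ell-\kappa\,dt=\frac{R\mp\kappa}R\,\frac{d\tilde b}{\tilde b}
=\frac{2\,dR}{R\pm\kappa}.
\]
Consequently, apart from finitely many points of the half circle,
\[
G=-2F'/F,\qquad F(\theta)=|\xi|R+\kappa\xi .
\]
Here $|\xi|R$ is the square root of a nonnegative quadratic form in
$(\xi,\eta)$, so $F$ is Lipschitz. It is positive on the closed half
circle: for $\xi<0$ because $R>\kappa$, and for $\xi=0$ because
$b_2\ne0$. So $G$ is bounded, locally uniformly in $\mu>0$. Evaluating
$F$ at the two ends gives
$\int_0^\pi G\,d\theta=2\log[(k+\kappa)/(k-\kappa)]$.

At a zero of $D$ we have $|a/b|=s_\mu$, and $s_\mu$ is either strictly
increasing or identically zero. Thus, for almost every $\theta$, there
is at most one $\mu>0$ with $D(\theta)=0$. For such $\theta$, the
continuous function $\mu\mapsto q_{H_*(\mu),\mu}(\theta)$ is an integral
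of $G$. Fubini's theorem now gives (\ref{Eprime}). \epf

For $\mu\ge0$ define
\[
\Lambda(\mu)=\min\{H\ge H_*(\mu):c(H,\mu)\ge0\},\qquad
\mu_c=\inf\{\mu\ge0:E(\mu)\ge0\}.
\]
By Lemma~\ref{props}, $\Lambda$ is finite and its epigraph is convex.

\begin{theorem}\label{critical}
The number $\mu_c$ is finite, and it is positive if and only if the
drift is elliptic. On $[0,\mu_c)$ we have $\Lambda>H_*$ and
$c(\Lambda(\mu),\mu)=0$. On $[\mu_c,\infty)$ we have $\Lambda=H_*$. For
elliptic drift, $\Lambda'$ is an increasing bijection from $[0,\mu_c)$
onto $[0,\kappa(\mu_c))$.
\end{theorem}

\pf If $\beta\ge0$, then $H_*(0)=0$ and $q_{0,0}=(|a|-a)/b^2\ge0$, so
$E(0)\ge0$. If $\beta<0$, then $H_*(0)<0$, so $E(0)<0$ by
(\ref{muzero}). Since $\kappa$ is nondecreasing, (\ref{Eprime}) gives
\[
E'(\mu)\ge4\kappa/k\ge4\big(1+\mu\Delta/\kappa(1)^3\big)^{-1/2}
\qquad(\mu\ge1).
\]
Thus $E$ increases strictly to $+\infty$. This proves all assertions
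but the last.

Let $\beta<0$. On $[0,\mu_c)$, implicit differentiation gives
$\Lambda''>0$ and
\begin{equation}\label{mean}
\Lambda'(\mu)=\int_0^\pi\frac{a'+Ub'}{\sqrt D}\,d\theta\bigg/
\int_0^\pi\frac{d\theta}{\sqrt D},\qquad H=\Lambda(\mu).
\end{equation}
By (\ref{muzero}), $\Lambda(0)=\Lambda'(0)=0$. As $\mu\uparrow\mu_c$,
continuity of the convex function $\Lambda$ shows that $D$ and $U$
converge uniformly to their values at $(H_*(\mu_c),\mu_c)$. The limit of
$\sqrt D$ is Lipschitz and has zeros. By Fatou's lemma, the denominator
in (\ref{mean}) tends to infinity, so the average concentrates at these
zeros. There $a'+Ub'=\kappa(\mu_c)$, and hence
$\Lambda'(\mu)\to\kappa(\mu_c)$. \epf

The \emph{critical rate} is $L_c=\kappa(\mu_c)$ for elliptic drift, and
$L_c=0$ otherwise. Put
\begin{equation}\label{Phi}
\Phi(L)=\max_{\mu\ge0}\,[\mu L-\Lambda(\mu)],\qquad 0\le L<L_\infty .
\end{equation}
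We attach to each $L$ a maximizer $\mu_L$ and a control $u_L$.

\medskip\noindent{\it 1. Case $0\le L<L_c$.}
Let $\mu_L$ solve $\Lambda'(\mu_L)=L$, and let $u_L$ be the feedback
control with data $(0,\Lambda(\mu_L),\mu_L)$. It is periodic, and
$\dot\ell$ has mean value $L$ by (\ref{mean}). We have $u_0=0$. For
$L>0$ the control is not constant, because a constant control with
$\dot\theta>0$ on the whole circle has a bounded trajectory. Since
$\Lambda(\mu_L)>H_*(\mu_L)$,
\begin{equation}\label{gap}
\Phi(L)<\Phi_*(L)\qquad(0\le L<L_c).
\end{equation}

\noindent{\it 2. Case $L_c\le L<L_\infty$.}
Let $\mu_L=\Phi_*'(L)\ge\mu_c$ and $u_L\equiv\max(s(L),0)$. Here
$\Phi(L)=\Phi_*(L)$. If $u_L\ne0$, it is a feedback control with
parameters $(\Lambda(\mu_L),\mu_L)$ that rests at a zero of $D$. The
same is true of $-u_L$ when $\alpha=0$.

\medskip
The map $L\mapsto\mu_L$ is nondecreasing. Hence $\Phi$ is nondecreasing
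and Lipschitz on compact subintervals of $[0,L_\infty)$. It vanishes
for $L\le L_0$.

\section{Minimal Energy and Controls Optimal for All Durations}\label{sec4}

We need controllability with uniform bounds on time and energy.

\begin{lemma}\label{reach}
For each compact subset $K$ of the group there are $T_K$ and $C_K$ such
that $V(T_K,Y)\le C_K$ for all $Y\in K$.
\end{lemma}

\pf Choose $s$ with $P(s)<0$ and $\alpha+\gamma s\ne0$, and let
$M=A+sB$. Then $\exp(\tau M)=I_2$ for some $\tau>0$. Since
$[M,[M,B]]=P(s)B-(\alpha+\gamma s)M$, the matrices $B$, $[M,B]$ and
$[M,[M,B]]$ span the Lie algebra. So the endpoint map on $L^2(0,\tau)$
is a submersion at $u\equiv s$. A neighbourhood $\mathcal N$ of $I_2$ is
therefore reached at time $\tau$ with bounded energy. The products
$\mathcal N^j$ increase with $j$, and their interiors cover the
connected group. One of them contains $K$. \epf

\begin{theorem}\label{law}
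Let (\ref{sys}) be controllable and let $0<L_1<L_\infty$. There are
constants $C$ and $T_1$ such that
\begin{equation}\label{laweq}
\Big|V(T,X_f)-T\,\Phi\Big(\frac{r(X_f)}T\Big)\Big|\le C
\end{equation}
for all $T\ge T_1$ and all $X_f$ with $r(X_f)\le L_1T$.
\end{theorem}

\pf Write $r=r(X_f)$. For the lower bound, let $L=r/T$ and
$(H,\mu)=(\Lambda(\mu_L),\mu_L)$. These parameters lie in a fixed
compact set, and $c(H,\mu)\ge0$. Given a control that reaches $X_f$,
choose $\theta(0)$ with $\ell(T)=r$. Use (\ref{square}) if
$\theta(T)\ge\theta(0)$, and (\ref{back}) otherwise. In both cases
$J(u)\ge\mu r-HT-C=T\Phi(L)-C$.

For the upper bound, we first find for every large $S$ a control $v_0$
on $[0,S]$ with $J(v_0)\le C_0$ and $r(X(S))\le C_0$, where $C_0$ is
independent of $S$.
\begin{itemize}
\item If $\beta<0$, take $v_0=0$.
\item If $\beta=0$, then $\alpha>0$. Take a constant $v_0=O(S^{-2})$
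with $P(v_0)=-(2\pi/S)^2$. Then $X(S)=-I_2$.
\item If $\beta>0$, fix a group element $Y$ with $YAY^{-1}=-A$. Place a
control that produces $Y$ between two free arcs of equal length $t$.
The endpoint is $\exp(tA)Y\exp(tA)=Y$.
\end{itemize}
Let $K=\{Y:r(Y)\le C_0\}$, $S=T-2T_K$ and $L=r/S$. For large $T$, the
number $L$ lies in a fixed compact subinterval of $[0,L_\infty)$.

There is a control $v_1$ on $[0,S]$ with $r(X(S))\ge r$ and
$J(v_1)\le S\Phi(L)+C$. If $L\ge L_c$, take $u_L$ and bound the norm of
$X(S)$ from below by its spectral radius. If $L<L_c$, the integral of
$\dot\ell$ along $u_L$ over $[t_0,t_0+S]$ is continuous and periodic in
$t_0$, with mean $LS=r$. So some time shift $v_1$ of $u_L$ has
$\ell(S)=r$. Its energy bound follows from (\ref{square}) and $c=0$.

By the intermediate value theorem, the segment from $v_0$ to $v_1$
contains a control $v$ whose endpoint $Z$ satisfies $|r(Z)-r|\le C_0$.
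By convexity, $J(v)\le S\Phi(L)+C$. The singular value decompositions of
$Z$ and $X_f$ give $X_f=Y_1ZY_0$ with $Y_0,Y_1\in K$. Hence
Lemma~\ref{reach} yields
\[
V(T,X_f)\le S\Phi(r/S)+C\le T\Phi(r/T)+C',
\]
where we used $r/S-r/T=O(1/T)$ and the Lipschitz bound on $\Phi$. \epf

We can now decide which periodic extremals never lose optimality.
Constant controls count as periodic.

\begin{theorem}\label{periodic}
Let (\ref{sys}) be controllable, with $\alpha\ge0$. A periodic, locally
square integrable control $u$ is optimal on $[0,T]$ for every $T>0$ if
and only if one of the following holds almost everywhere:
\begin{enumerate}
\item $u$ is a time shift of $u_L$ for some $0\le L<L_\infty$;
\item $\alpha=0<\gamma$ and $u\equiv-s(L)$ for some $L\ge L_c$;
\item $\gamma<0$ and $u$ is the abnormal control $-\alpha/\gamma$.
\end{enumerate}
Each of these is the only optimal control for its endpoint at each time
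$T$.
\end{theorem}

\pf Suppose first that $\gamma<0$. For this paragraph only, conjugate
so that $B$ is skew-symmetric. Then $b$ is constant and
$\dot\ell=a'(\theta)$. By (\ref{conic}), $a'\le L_\infty$, with equality
at exactly one angle modulo $\pi$. At that angle $-a/b=-\alpha/\gamma$.
Thus $\ell(T)\le L_\infty T$, and equality for some initial angle holds
precisely for the abnormal control. No other control reaches its
endpoint at time $T$.

Next we prove optimality and uniqueness in cases 1 and 2. Both are
obvious for $u=0$. Otherwise $u$ is a feedback control with data
$(\theta_0,\Lambda(\mu_L),\mu_L)$ and angle $\theta(t)$. Let $v$ have
the same endpoint, and let $\theta_v$ be its angle starting at
$\theta_0$. The two values of $\ell(T)$ agree, and
$\theta_v(T)=\theta(T)+2\pi n$ for an integer $n$. By (\ref{square}),
\[
J(v)-J(u)=2nc+\frac12\int_0^T[v-U(\theta_v)]^2dt .
\]
If $L<L_c$, then $c=0$. If $L\ge L_c$, then $c\ge0$ and $\theta$ is
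constant. In the latter case $n<0$ gives $J(v)>J(u)$, by the last
assertion of Lemma~\ref{calib}. So always $J(v)\ge J(u)$. Equality
forces $v=U(\theta_v)$, and then $v=u$ by uniqueness in
(\ref{feedback}).

Conversely, let $u$ have period $\tau$ and be optimal for all $T$. Write
the spectral radius of $X(\tau)$ as $\exp(L\tau/2)$. By the first
paragraph, either case 3 holds or $L<L_\infty$. In the second situation
$r(X(j\tau))/(j\tau)\to L$, so Theorem~\ref{law} gives
\[
\frac12\int_0^\tau u^2dt=\tau\Phi(L).
\]
If $\Phi(L)=0$, then $u=0=u_0$. Otherwise $L>L_0$ and $\mu_L>0$. Start
(\ref{circle}) along the contracted eigenvector of $X(\tau)$. Then
$\ell(\tau)=L\tau$ and $\theta(\tau)=\theta(0)+m\pi$ with $m$ an
integer. Apply Lemma~\ref{calib} on $[0,\tau]$ with parameters
$(\Lambda(\mu_L),\mu_L)$. It gives $m\ge0$ and
\[
0=mc+\frac12\int_0^\tau[u-U(\theta)]^2dt .
\]
Hence $u$ is a feedback control. If $L<L_c$, it is a shift of $u_L$. If
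$L\ge L_c$, the nondecreasing function $\theta$ cannot cross a zero of
$D$. So $m=0$, and $\theta$ rests at such a zero. By Lemma~\ref{props},
$u\equiv s(L)$, or $\alpha=0$ and $u\equiv-s(L)$. \epf

{\it Remark:} Restrictions of optimal controls are optimal. Therefore
every periodic solution of (\ref{quartic}) outside this list fails to be
optimal for all sufficiently large $T$. When the drift is not elliptic,
this applies to all nonconstant periodic solutions.

\section{Optimal Control Function for a Prescribed Target}\label{sec5}

Fix $T$ and $X_f$. Choose a smooth increasing function $f$ with
\[
X_f\,e(\theta)=f'(\theta)^{-1/2}e(f(\theta)),\qquad
f(\theta+\pi)=f(\theta)+\pi .
\]
For each control that reaches $X_f$ at time $T$, there is an integer $n$
such that $\theta(T)=f(\theta(0))+2\pi n$ for all initial angles. We
call $n$ the \emph{index} of the control. Define
\begin{equation}\label{Psi}
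\Psi_n(\theta,H,\mu)=\int_\theta^{f(\theta)+2\pi n}
q_{H,\mu}(\vartheta)\,d\vartheta+\mu\log f'(\theta)-HT,\qquad
W_n=\sup_{\mathbb R\times\overline\Omega}\Psi_n .
\end{equation}
The function $\Psi_n$ is $\pi$-periodic in $\theta$. The following lemma
holds for every controllable system.

\begin{lemma}\label{cert}
The sequence $W_n\in(-\infty,\infty]$ is convex, and every control of
index $n$ has energy at least $W_n$. Suppose that
$(\theta_0,H,\mu)\in\mathbb R\times\Omega$ is a critical point of
$\Psi_n$ with $\mu\ne0$. Then the feedback control with these data
reaches $X_f$ at time $T$, has index $n$, and has energy $W_n$. It is
the only control with these properties.
\end{lemma}

\pf Since $\Psi_n=\Psi_0+2nc$, the number $W_n$ is a supremum of affine
functions of $n$. The lower bound is (\ref{square}).

Let $u$ be the feedback control, and let $g$ be the map
$\theta(0)\mapsto\theta(T)$ produced by the time function $u(t)$. By
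(\ref{deriv}), the equations $\partial_H\Psi_n=0$ and
$\partial_\mu\Psi_n=0$ say that
\[
g(\theta_0)=f(\theta_0)+2\pi n,\qquad g'(\theta_0)=f'(\theta_0).
\]
Now apply (\ref{square}) to the same $u$ with an arbitrary initial angle
$\theta$:
\[
J(u)\ge\int_\theta^{g(\theta)}q\,d\vartheta+\mu\log g'(\theta)-HT .
\]
Equality holds at $\theta_0$, so the right side has derivative zero
there. Comparing with $\partial_\theta\Psi_n=0$ and using $\mu\ne0$, we
get $g''(\theta_0)=f''(\theta_0)$. The vector functions $X(T)e(\theta)$
and $X_fe(\theta)$ therefore have the same value and the same derivative
at $\theta_0$. Hence $X(T)=X_f$.

It follows that $W_n\le J(u)=\Psi_n(\theta_0,H,\mu)\le W_n$. Any control
of index $n$ with this energy makes the last term of (\ref{square})
vanish for the initial angle $\theta_0$, and so equals $u$. \epf

For elliptic drift, this construction produces all optimal controls in
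the following range.

\begin{theorem}\label{synthesis}
Let (\ref{sys}) be controllable with elliptic drift, and let
$0<L_1<L_c$. There is $r_1>0$ such that, whenever
$r_1\le r(X_f)\le L_1T$,
\begin{equation}\label{minmax}
V(T,X_f)=\min_{n\in\mathbb Z}\ \sup_{\theta\in[0,\pi],\ H\ge H_*(\mu)}
\left\{\int_\theta^{f(\theta)+2\pi n}q_{H,\mu}(\vartheta)\,d\vartheta
+\mu\log f'(\theta)-HT\right\}.
\end{equation}
The minimum is attained at one integer or at two consecutive integers.
For each of them the supremum is attained, and every maximizer has
$H>H_*(\mu)$ and $\mu\ne0$. The optimal controls are exactly the
feedback controls (\ref{feedback}) given by these maximizers. There is
one such control for each minimizing integer.
\end{theorem}

\pf Write $r=r(X_f)$ and $L=r/T$. Constants below depend only on $A$,
$B$ and $L_1$. Taking $r_1$ large makes both $r$ and $T$ large. Fix an
angle $\theta_1$ with $\log f'(\theta_1)=r$, and put $N_n=2n+f(0)/\pi$.
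For every continuous $\pi$-periodic $\varphi$ and every $\theta$,
\begin{equation}\label{count}
\left|\int_\theta^{f(\theta)+2\pi n}\varphi-N_n\int_0^\pi\varphi\right|
\le3\int_0^\pi|\varphi| .
\end{equation}
Indeed, for $\theta\in[0,\pi]$, each endpoint is within $\pi$ of the
corresponding endpoint of the integral from $0$ to $\pi N_n$.

\medskip\noindent{\it 1) The sequence $W_n$ has a minimum, and every
minimizer satisfies $\rho T\le N_n\le CT$ for a constant $\rho>0$.}

By Theorem~\ref{law}, an optimal control exists. If $n_1$ is its index,
then
\begin{equation}\label{upper}
W_{n_1}\le V(T,X_f)\le T\Phi(L)+C .
\end{equation}
By (\ref{gap}), $\Phi_*-\Phi$ has a positive minimum on $[0,L_1]$. Take
$\mu=\Phi_*'(L)$, $H=H_*(\mu)$ and the initial angle $\theta_1$. If the
optimal control had $\theta(T)\le\theta_1$, then (\ref{back}) would give
$V\ge T\Phi_*(L)-C$, contradicting (\ref{upper}) for large $T$. Hence
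$N_{n_1}\ge-1$. With the same data, (\ref{count}) gives
\[
W_n\ge T\Phi_*(L)-C(1+|N_n|)\qquad\text{for all } n .
\]
So there is $\rho>0$ such that $W_n>W_{n_1}$ whenever $|N_n|\le\rho T$.
In particular $N_{n_1}>\rho T$. By convexity, $W_n>W_{n_1}$ also holds
when $N_n<-\rho T$. Finally,
\[
W_n\ge\Psi_n(0,1,0)\ge N_n\,c(1,0)-T-C,\qquad c(1,0)>0 .
\]
Together with (\ref{upper}), this proves the claim.

\medskip\noindent{\it 2) We have $\min_nW_n\le Cr^2/T$.}

Let $\tau(H)=\partial_Hc(H,0)=\int_0^\pi(a^2+2Hb^2)^{-1/2}d\theta$. This
function decreases from $\infty$ to $0$ on $(H_*(0),\infty)$. Write
$z=(H,\mu)$. By Lemma~\ref{props} and (\ref{muzero}), there is a disc
$|z|\le\delta$ in $\Omega$ on which
\[
c(z)\le\tau(0)H-|z|^2/C,\qquad |q_z|\le C|z| .
\]
Choose $n$ with $|N_n-T/\tau(0)|\le1$. By (\ref{count}) and
$|\log f'|\le r$, there is a constant $\sigma>0$ such that
\[
\Psi_n(\theta,z)\le2r|z|-\sigma T|z|^2\qquad(|z|\le\delta).
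\]
If $2r<\sigma\delta T$, the right side is negative on $|z|=\delta$. The
function $\Psi_n$ is concave in $z$ and vanishes at $z=0$, so it is
negative outside the disc. Hence $W_n\le r^2/(\sigma T)$. If
$2r\ge\sigma\delta T$, the claim follows from (\ref{upper}).

\medskip
From now on $n$ is any minimizer of $W_n$. By step 1, the interval of
integration in (\ref{Psi}) is positively oriented and longer than $\pi$.
In particular $\Psi_n$ is concave in $(H,\mu)$.

\medskip\noindent{\it 3) The supremum $W_n$ is attained, and only in
$\mathbb R\times\Omega$.}

Fix $\varepsilon\in(0,1)$ with
$L_1+\varepsilon<(1-\varepsilon)L_\infty$. Since $N_n\le CT$, there is a
fixed $H_1>0$ with $(N_n+3)\tau(H_1)\le\varepsilon T$. At
$(\theta,H_1,0)$, equations (\ref{count}) and (\ref{muzero}) give
\[
\partial_H\Psi_n\le-(1-\varepsilon)T,\qquad
|\partial_\mu\Psi_n|\le r+C\le(L_1+\varepsilon)T .
\]
By concavity, for $H\ge H_1$,
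\[
\Psi_n(\theta,H,\mu)\le\Psi_n(\theta,H_1,0)
-(1-\varepsilon)T(H-H_1)+(L_1+\varepsilon)T|\mu| .
\]
Since $H_*(\mu)/|\mu|\to L_\infty$, the right side tends to $-\infty$ as
$(H,\mu)\to\infty$ in $\overline\Omega$, uniformly in $\theta$. So the
supremum is attained.

For $H=H_*(\mu)$, the interval of integration contains a zero of the
Lipschitz function $\sqrt D$. Thus
$\partial_H\Psi_n=\int D^{-1/2}d\vartheta-T$ tends to $+\infty$ as
$H\downarrow H_*(\mu)$. No maximizer lies on $\partial\Omega$.

\medskip\noindent{\it 4) No maximizer has $\mu=0$.}

Suppose that $(\theta,H,0)$ is a maximizer. From $\partial_H\Psi_n=0$
and (\ref{count}),
\[
(N_n-3)\tau(H)\le T\le(N_n+3)\tau(H).
\]
By step 1, $H$ lies in a fixed compact interval
$\mathcal I\subset(H_*(0),\infty)$, which we enlarge to contain $0$. By
(\ref{deriv}), $\partial_H^2\Psi_n\le-T/C$ on $\mathcal I\times\{0\}$.
Since $\Psi_n(\theta,0,0)=0$, Taylor's formula at the maximizer gives
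$W_n\ge TH^2/C$. Step 2 now yields $|H|\le Cr/T$. By (\ref{muzero}) and
(\ref{count}),
\[
\Psi_n(\theta_1,H,0)\ge W_n-C|H|\ge W_n-C_1r/T .
\]
Fix $\mu_1>0$ with $\mathcal I\times[0,\mu_1]\subset\Omega$. On this
rectangle $|\partial_\mu^2\Psi_n|\le2C_2T$. By (\ref{muzero}),
$\partial_\mu\Psi_n(\theta_1,H,0)\ge r-C\ge r/2$. Fix $\lambda>0$ with
$\lambda L_1\le\mu_1$ and $\lambda C_2\le1/4$. Then
\[
\Psi_n(\theta_1,H,\lambda r/T)
\ge W_n+\frac rT\Big(\frac{\lambda r}2-C_2\lambda^2r-C_1\Big)
\ge W_n+\frac rT\Big(\frac{\lambda r}4-C_1\Big).
\]
For $r_1>4C_1/\lambda$, this contradicts the definition of $W_n$.

\medskip\noindent{\it 5) Identification of the optimal controls.}

By steps 3 and 4, Lemma~\ref{cert} applies to every maximizer for every
minimizing $n$. It gives exactly one control of index $n$ with energy
$W_n$. Every control that reaches $X_f$ has energy at least $W_m$, where
$m$ is its index. This proves (\ref{minmax}) and identifies all optimal
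controls.

The minimizing integers are consecutive, by convexity. Suppose that
$n-1$, $n$ and $n+1$ are all minimizers. At a maximizer of $\Psi_n$,
\[
W_n\pm2c=\Psi_{n\pm1}\le W_{n\pm1}=W_n .
\]
So $c=0$, and the same interior point maximizes $\Psi_{n+1}$. But at
that point $\partial_H\Psi_{n+1}=2\partial_Hc>0$, a contradiction. \epf

{\it Remark:} At a maximizer of $\Psi_n$, the number $2c(H,\mu)$ is a
subgradient of the convex sequence $W$ at $n$. Its sign indicates in
which direction to look for the best index. Outside the range of
Theorem~\ref{synthesis}, and for any drift, Lemma~\ref{cert} still gives
a sufficient condition: its feedback control is optimal whenever
$W_{n-1}\ge W_n$ and $W_{n+1}\ge W_n$.

\section{Examples}\label{sec6}

We return to the two systems used as illustrations in~\cite{WLZT}. In
terms of the Pauli matrices, the generators are $K_x=\sigma_y/2$,
$K_y=-\sigma_x/2$ and $K_z=-i\sigma_z/2$.

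\medskip
{\it Example 1:} Let $A=K_x+2K_z$ and $B=K_x$, so that
$(\alpha,\beta,\gamma)=(1,-3,1)$. The abnormal control $u=-1$ reaches
$\exp(2TK_z)$ with energy $T/2$. This target has $r=0$. By
Theorem~\ref{law}, it can be reached in the same time with energy
bounded as $T\to\infty$. So the abnormal control is not optimal for
large $T$.

\medskip
{\it Example 2:} Let $A=\omega K_z$ with $\omega>0$, and let $B$ be a
nonzero combination of $K_x$ and $K_y$. The second system
of~\cite{WLZT} has $\omega=1$ and $\gamma=2$. Here
\[
\alpha=0,\qquad \beta=-\omega^2,\qquad
\Phi_*(L)=\frac{L^2+\omega^2}{2\gamma},\qquad
\kappa=\gamma\mu,\qquad k^2=\kappa^2+\omega^2 .
\]
After a rotation, $a=\omega/2$ and $b=\frac12\sqrt\gamma\sin2\theta$. By
(\ref{muzero}),
\[
E(0)=-\frac{2\omega}\gamma\int_0^\pi\frac{d\theta}{1+|\cos2\theta|}
=-\frac{4\omega}\gamma .
\]
Integrating (\ref{Eprime}), we obtain
\[
E(\mu)=\frac4\gamma\Big(\kappa\arsinh\frac\kappa\omega
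-\sqrt{\kappa^2+\omega^2}\Big).
\]
Hence
\[
L_c=\omega\sinh x_*\approx1.5089\,\omega,\qquad
\text{where } x_*>0 \text{ and } x_*\tanh x_*=1 .
\]
For $0<L<L_c$, the control that is optimal for all durations oscillates.
From (\ref{deriv}) we get $\Lambda''(0)=\gamma/2$, so
$\Phi(L)\sim L^2/\gamma$ as $L\to0$. For $L\ge L_c$, the constants
$\pm\sqrt{(L^2+\omega^2)/\gamma}$ are optimal for all durations, and
$\Phi=\Phi_*$. With $L_1=3\omega/2$, Theorem~\ref{synthesis} gives all
optimal controls for every target of sufficiently large norm and every
$T\ge2r(X_f)/(3\omega)$.

\section{Conclusion}\label{sec7}

For every controllable single-input system on $SU(1,1)$, we have
determined the periodic controls that are optimal for all durations. We
have also found the minimal energy up to a bounded error, for long
durations and rates in a compact subinterval of $[0,L_\infty)$. For
elliptic drift, large targets and rates bounded by a number below $L_c$,
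formula (\ref{minmax}) gives the exact minimal energy and selects the
one or two optimal controls among the extremals. The exact synthesis for
the remaining targets and drifts, and the classification of nonperiodic
extremals that are optimal for all durations, are not settled here.

\begin{thebibliography}{99}
\bibitem{WLZT} J.-W. Wu, C.-W. Li, J. Zhang and T.-J. Tarn, Energy
optimal control for quantum system evolving on $SU(1,1)$,
arXiv:0709.1897.
\bibitem{Dong} W. Dong, R. Wu, J. Wu, C. Li and T.-J. Tarn, Optimal
control of quantum systems with $SU(1,1)$ dynamical symmetry, Control
Theory Technol. {\bf 13} (2015).
\bibitem{DD} D. D'Alessandro and M. Dahleh, Optimal control of two-level
quantum systems, IEEE Trans. Automat. Control {\bf 46}, 866 (2001).
\bibitem{LS} J. Langer and D. A. Singer, The total squared curvature of
closed curves, J. Differential Geom. {\bf 20}, 1 (1984).
\bibitem{Jur} V. Jurdjevic, Non-Euclidean elastica, Amer. J. Math.
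{\bf 117}, 93 (1995).
\bibitem{BR} U. Boscain and F. Rossi, Invariant Carnot--Caratheodory
metrics on $S^3$, $SO(3)$, $SL(2)$ and lens spaces, arXiv:0709.3997.
\bibitem{PS} A. V. Podobryaev and Yu. L. Sachkov, Symmetric Riemannian
problem on the group of proper isometries of hyperbolic plane,
arXiv:1701.00825.
\bibitem{DC} D. D'Alessandro and G. Cho, Sub-Riemannian geodesics on
$SL(2,\mathbb R)$, arXiv:2203.05073.
\bibitem{LB} M. T. C. Lau and A. Bravo-Doddoli, Optimal synthesis on the
special linear group, arXiv:2610.16222.
\bibitem{Sa} Yu. L. Sachkov, Maxwell strata in the Euler elastic
problem, J. Dyn. Control Syst. {\bf 14}, 169 (2008).
\bibitem{MW} T. Miura and G. Wheeler, Uniqueness and minimality of
Euler's elastica with monotone curvature, arXiv:2402.12771.
\bibitem{WKB} Y. Wang, S. Ku and A. Bravo-Doddoli, Metric lines in the
special Euclidean group on the plane, arXiv:2408.13873.
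\bibitem{CG} V. Calvez and P. Gabriel, Optimal growth for linear
processes with affine control, arXiv:1203.5189.
\bibitem{FLRT} Y. V. Fyodorov, P. Le Doussal, A. Rosso and C. Texier,
Exponential number of equilibria and depinning threshold for a directed
polymer in a random potential, arXiv:1703.10066.
\bibitem{Mo} C. Monthus, Large deviations of the Lyapunov exponent in 2D
matrix Langevin dynamics with applications to one-dimensional Anderson
localization models, arXiv:2010.14994.
\bibitem{LPV} P.-L. Lions, G. Papanicolaou and S. R. S. Varadhan,
Homogenization of Hamilton--Jacobi equations, manuscript (1987).
\bibitem{Con} J.-W. Wu, C.-W. Li, J. Zhang and T.-J. Tarn,
Controllability of quantum systems on the Lie group $SU(1,1)$,
arXiv:0708.3147, Section III B and Theorem III.7.
\end{thebibliography}

\end{document}
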